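# On the limits of principal asymmetric least squares under small heteroscedastic noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal asymmetric least squares (PALS; Soale and Dong, 2020) is designed to find directions that enter a regression through the error variance. We determine how much can be gained by choosing its expectile levels. We work in a two-index location-scale model with normal predictors of fixed dimension and normal errors of size $\sigma\to0$. The link is smooth, increasing and positively curved, and the scale function is bounded and monotone. With fixed levels and cost, PALS is consistent only if $n\sigma^4\to\infty$. With two generic levels of order $\sigma^{3/2}$ and a large cost, its error is of order $(n\sqrt\sigma)^{-1/2}$, up to a logarithm. Our main result is that this rate is optimal, up to logarithms, for any bounded number of fits, whatever their prespecified levels and costs and however they are combined. Tuning therefore moves the smallest workable noise level from $n^{-1/4}$ to $n^{-2+o(1)}$, and no further. The lower bound also covers principal quantile regression and slicing methods.

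**Keywords:** expectile regression; heteroscedasticity; lower bound; sufficient dimension reduction.

## 1. Introduction

Let $Y$ be a scalar response and $X\in\mathbb R^p$ a predictor. The central space $\mathcal S_{Y|X}$ is the smallest subspace such that $Y$ and $X$ are independent given the projection of $X$ onto it (Li, 1991; Cook, 1998). We study its estimation in the model
$$Y=f(\eta^\top X)+\sigma\,g(\gamma^\top X)\,\varepsilon. \tag{1}$$
Here $X\sim N(0,I_p)$ and $\varepsilon\sim N(0,1)$ are independent, $p\ge3$ is fixed, and $\eta,\gamma$ are orthonormal. The functions $f$ and $g$ are fixed, while $\sigma$ may depend on the sample size $n$. The loss of an estimated plane $\hat{\mathcal S}$ is
$$\Delta=\|P_{\hat{\mathcal S}}-P_{\mathrm{span}(\eta,\gamma)}\|_F,$$
where $P$ with a subspace as subscript denotes orthogonal projection.

Many estimators use the response only through slice labels. Examples are sliced inverse regression (SIR; Li, 1991), sliced average variance estimation (SAVE; Cook and Weisberg, 1991), directional regression (DR; Li and Wang, 2007) and the principal support vector machine (PSVM; Li, Artemiou and Li, 2011). To handle heteroscedasticity, Wang, Shin and Wu (2018) introduced principal quantile regression (PQR), and Soale and Dong (2020) introduced PALS. Shin, Shin and Artemiou (2024) review this family. Soale and Dong treat a fixed distribution and fixed expectile levels, and leave the optimal choice of levels open.

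The closest optimality results address different questions. Lin et al. (2021) give minimax rates for SIR over classes indexed by an eigenvalue of $\mathrm{Var}\{E(X|Y)\}$. Na and Kolar (2021) estimate a variance index at the parametric rate after estimating the mean. Shen et al. (2020) and Dobriban et al. (2026) study how an unknown mean affects variance estimation. We know of no earlier lower bound for PALS or PQR that holds at a fixed link and uniformly over the tuning.

We prove such a bound. It depends only on how much of the graph of $f$ can lie within distance $\sigma$ of a straight line. For the convex links and monotone scale functions specified below, PALS attains the bound up to logarithms, using two levels that depend on the order of $\sigma$. Fixed levels fall short by a power of $\sigma$.

The lower bound uses the fact that observations with known residual signs can be aggregated without changing a fit. Portnoy and Koenker (1997) used this fact to speed up quantile regression, and we turn it into a comparison of likelihoods. Regression at levels tending to zero has been studied for quantiles by Chernozhukov (2005), among others. Here the linear fit is misspecified, and its tangency to the link drives the rate.

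Section 2 describes the population fits, and Section 3 gives rates for the sample estimator. Section 4 contains the lower bound, and Section 5 concludes. The proofs are in the Appendices.

## 2. Population level development

Let $\rho_\tau(x)=w_\tau(x)x^2$, where $w_\tau(x)=\tau$ for $x>0$ and $w_\tau(x)=1-\tau$ otherwise (Newey and Powell, 1987). The population PALS fit at level $\tau\in(0,1)$ and cost $\lambda\in(0,\infty]$ minimizes
$$\lambda^{-1}\beta^\top\mathrm{Var}(X)\beta+E\rho_\tau(Y-\alpha-\beta^\top X). \tag{2}$$
We use two conditions.

**(C1)** The function $g$ is nondecreasing and nonconstant, has a bounded continuous derivative, and satisfies $0<g_0\le g\le g_1<\infty$.

**(C2)** The function $f$ is twice continuously differentiable, with $f'>0$, $f''>0$ and $|\log f''(u)|\le C(1+|u|)$.

The links $\exp(u)$ and $\log\{1+\exp(u)\}$ satisfy (C2). Under both conditions, $\mathcal S_{Y|X}=\mathrm{span}(\eta,\gamma)$. Model III of Soale and Dong has the form (1) with a linear link. A linear mean is removed exactly by a fit with $\lambda=\infty$, which is why we consider curved links.

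Choose orthonormal coordinates $X=(U,V,Z)$ with $U=\eta^\top X$ and $V=\gamma^\top X$, and put $W=(V,Z)$. Write $\varphi$ for the standard normal density. The constant $C$ may change from line to line. Define
$$Q(z)=\sup_{\alpha,b}P\{|f(U)-\alpha-bU|\le z\},\qquad Q_0(z)=\sup_\alpha P\{|f(U)-\alpha|\le z\}.$$

**Lemma 1.** *Under (C2), for all $\alpha,b$ and $z>0$,*
$$E\big[\exp(U^2/4)\,\mathbb I\{|f(U)-\alpha-bU|\le z\}\big]\le C\sqrt z.$$
*In particular $Q(z)\le C\sqrt z$. Moreover $Q_0(z)\le Cz$.*

At a fixed level, the fitted line crosses the graph of $f$, and the noise has only a second order effect.

**Proposition 1.** *Assume (C1) and (C2), fix $\tau$ and $\lambda$, and let $\sigma\to0$. The slope minimizing (2) is*
$$\{b_\tau+O(\sigma^2)\}\,\eta+\sigma^2\{d_\tau+o(1)\}\,\gamma,$$
*where $b_\tau>0$ and $d_\tau$ has the sign of $\tau-1/2$.*

At levels of order $\sigma^{3/2}$ and large cost, the fitted line will instead be nearly tangent to the graph. The next result describes the limiting problem. Put
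$$D(u,v)=f(u)-f(v)-f'(v)(u-v),\qquad A(v)=E\,D(U,v),\qquad \Gamma(v)=E\{D(U,v)(U-v)\}.$$
For $h\in\mathbb R$ and $m\in\mathbb R^{p-1}$, let $\xi=h+m^\top W-g(V)\varepsilon$ and
$$G_{v,t}(h,m)=\tfrac25\,c(v)\,E\,\xi_+^{5/2}-tA(v)h,\qquad c(v)=\tfrac43\,\varphi(v)\sqrt{2/f''(v)}.$$

**Proposition 2.** *Assume (C1) and (C2). The function $\Gamma$ is strictly decreasing and has a zero $v_*$. For every $t>0$, $G_{v_*,t}$ is strictly convex and has a unique minimizer, in which $m=(\mu(t),0,\ldots,0)^\top$. The function $\mu$ is real analytic and nonconstant on $(0,\infty)$.*

Consequently, for every $t_1>0$, we have $\mu(t_2)\ne\mu(t_1)$ for all $t_2$ outside a discrete subset of $(0,\infty)$. We call such a pair *generic*.

## 3. Sample level estimation

Given $n$ independent observations from (1), let $\hat\beta_k$ be the slope minimizing the sample version of (2) at level $\tau_k$. The PALS estimator is the span of the two leading eigenvectors of $\sum_{k=1}^K\hat\beta_k\hat\beta_k^\top$.

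**Theorem 1.** *Assume (C1), (C2) and $\sigma\to0$. Fix $\lambda$ and $K\ge2$ distinct levels.*

*(a) If $n\sigma^4$ is bounded, then $\liminf_n P(\Delta\ge1/2)>0$. The same holds for any data-driven choice among a fixed finite collection of such estimators.*

*(b) If $n\sigma^4\to\infty$ and there are levels on both sides of $1/2$, then $\Delta=O_P\{(n\sigma^4)^{-1/2}\}$.*

Both parts apply to the grid $\tau_k=k/10$ of Soale and Dong. Part (a) also covers their DC-PALS, which selects one of four costs by distance correlation. Levels that shrink with the noise do much better.

**Theorem 2.** *Assume (C1), (C2), $\sigma\to0$ and $n\sqrt\sigma/\log n\to\infty$. Take $K=2$ with $\tau_k/\sigma^{3/2}\to t_k$ for a generic pair $(t_1,t_2)$. Let $\lambda\sigma^{3/2}\to\infty$, with $\lambda=\infty$ allowed. Then*
$$\Delta=O_P\left\{\left(\frac{\log n}{n\sqrt\sigma}\right)^{1/2}\right\}.$$

The quantity $n\sqrt\sigma$ is the order of the number of observations within distance $\sigma$ of a tangent line.

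## 4. A lower bound for all choices of levels

Write $\tilde X=(1,X^\top)^\top$ and $\theta=(\alpha,\beta^\top)^\top$. A *fit* is a minimizer of
$$J(\theta)+\sum_{i=1}^n\rho(Y_i-\theta^\top\tilde X_i). \tag{3}$$
The loss $\rho$ is convex and is a polynomial of degree at most two on each of $(-\infty,0]$ and $[0,\infty)$. The penalty $J$ is closed and convex, and may take the value $+\infty$. Both may depend measurably on the predictors and on $n,\sigma,f,g,\eta$, but not on the responses or on $\gamma$. We assume that the minimum is finite and attained, and take the minimizer of least norm. A fit is *flat* if $J$ forces $\beta=0$.

For $K$ fits $\hat\theta_1,\ldots,\hat\theta_K$, let $T$ consist of all the predictors, the fits, and the signs of all $nK$ residuals. A *$(K,M)$-procedure* computes $M$ candidate planes as arbitrary functions of $T$. It then selects one of them by any rule, which may use the full data.

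PALS and PQR, with any prespecified levels and costs, are $(K,1)$-procedures. They remain so if the eigenvector step is replaced by any other way of combining the fits. DC-PALS is a $(36,4)$-procedure. Fixed cut points and order statistics of the response are flat fits, so SIR, SAVE, DR and PSVM are procedures with flat fits.

**Theorem 3.** *Assume (C1), let $f$ be any measurable function, and let $\sigma=\sigma_n>0$. Fix $M$ and consider any sequence of $(K,M)$-procedures. The suprema below are over unit vectors $\gamma\perp\eta$.*

*(a) For any $K=K_n\ge1$,*
$$\liminf_n\ \sup_\gamma P_\gamma\left[\Delta\ge\frac{1}{4M(K\log n)^2\sqrt{1+nQ(\sigma)}}\right]\ge\frac12.$$

*(b) If $K$ is fixed and $nQ(\sigma)=O(n^{-a})$ for some $a>0$, then*
$$\liminf_n\ \sup_\gamma P_\gamma\{\Delta\ge1/(4M)\}>0.$$

*If all fits are flat, both statements hold with $Q_0$ in place of $Q$.*

For an orthogonally equivariant procedure, such as PALS with nonrandom tuning, the law of $\Delta$ does not depend on $\gamma$. The bounds then hold at every $\gamma$. Combining Lemma 1 with Theorems 1–3 gives the following summary, in which consistency is uniform in $\gamma$.

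**Corollary 1.** *Assume (C1) and (C2), fix $M$, and let $\sigma=n^{-s}$ with $s>0$.*

1. *PALS with a fixed cost and fixed levels on both sides of $1/2$ is consistent if and only if $s<1/4$.*
2. *If $s>1$, no procedure with a bounded number of flat fits is consistent.*
3. *If $s<2$, the best error attainable with $n^{o(1)}$ fits is $n^{-1/2+s/4+o(1)}$, and PALS with two levels attains it.*
4. *If $s>2$, no procedure with a bounded number of fits is consistent.*

Thus for $1<s<2$, suitably tuned PALS is consistent, while SIR, SAVE, DR and PSVM fail with any bounded number of slices.

## 5. Conclusion

Under (C1) and (C2), the choice of expectile levels changes the sample size that PALS needs from order $\sigma^{-4}$ to $\sigma^{-1/2+o(1)}$. No bounded collection of expectile or quantile fits improves the second exponent. The advantage over slicing that motivated PALS is therefore real in this model, although our construction needs levels far outside the usual grid.

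Theorem 3 limits a class of methods and is not a bound for all estimators. If $f$ and $\eta$ are known, the direction of $\sum_i\{Y_i-f(U_i)\}^2X_i$ estimates $\gamma$ at rate $n^{-1/2}$ for every $\sigma$. The information is lost when the responses are reduced to linear fits.

We have not determined the exact logarithmic factors or the boundary case $s=2$. Theorem 2 also requires the order of $\sigma$, and a data-driven choice of levels with the same rate remains open.

## Appendix A

**Proof of Lemma 1.** Suppose $f''\ge\kappa$ on a unit interval. By convexity, the part of this interval where $|f(u)-\alpha-bu|\le z$ consists of at most two intervals. If one has length $l$, the second difference over its endpoints and midpoint is at least $\kappa l^2/4$ and at most $4z$. Their total length is therefore at most $8\sqrt{z/\kappa}$. Sum over unit intervals, using $\exp(u^2/4)\varphi(u)\le\exp(-u^2/4)$ and (C2), to get the first claim.

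Next, $f'(u)\ge\int_{u-1}^uf''\ge\exp\{-C(2+|u|)\}$. Thus $\varphi/f'$ is bounded, and $f(U)$ has a bounded density. $\square$

**Proof of Proposition 1.** Put $\psi(x)=w_\tau(x)x=x/2+(\tau-1/2)|x|$. The minimizer $\theta_\sigma$ is the zero of
$$\Psi_\sigma(\theta)=\lambda^{-1}(0,\beta^\top)^\top-E\{\psi(Y-\theta^\top\tilde X)\tilde X\}.$$
By uniqueness and symmetry, its $Z$-coordinates vanish, and at $\sigma=0$ it has the form $\theta_0=(\alpha_0,b_\tau,0,\ldots,0)$.

Let $r(u)=f(u)-\alpha_0-b_\tau u$ and $\kappa=\lambda^{-1}+E\,w_\tau(r(U))$. Stein's identity applied to the $U$-equation gives
$$b_\tau=E\{w_\tau(r(U))f'(U)\}/\kappa>0.$$
Since $E\psi(r(U))=0$, the strictly convex function $r$ takes both signs. It therefore has one or two zeros, all simple, and $|r|$ is bounded away from zero outside any neighborhood of them. Hence the density of $r(U)$ is continuous at zero, with a value $\nu>0$. Also $E[(1+|U|)\mathbb I\{|r(U)|\le z\}]\le Cz$ for all $z>0$.

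We have $(|r+x|+|r-x|)/2-|r|=(|x|-|r|)_+$. The symmetry of $\varepsilon$ then gives
$$\Psi_\sigma(\theta_0)=-(\tau-\tfrac12)\,E\big[\{\sigma g(V)|\varepsilon|-|r(U)|\}_+\tilde X\big]=O(\sigma^2).$$
As $x\downarrow0$, $E\{x-|r(U)|\}_+\sim\nu x^2$. By dominated convergence, the $V$-coordinate of $\Psi_\sigma(\theta_0)$ is $-(\tau-\frac12)\sigma^2[\nu E\{Vg^2(V)\}+o(1)]$.

Now
$$-\Psi_\sigma(\theta_0)=\bar H(\theta_\sigma-\theta_0),\qquad \bar H=\lambda^{-1}\mathrm{diag}(0,I_p)+E(\bar w\tilde X\tilde X^\top), \tag{4}$$
where $\bar w$ is the difference quotient of $\psi$ between the residuals at $\theta_0$ and $\theta_\sigma$. It lies between $\tau$ and $1-\tau$, so $\theta_\sigma-\theta_0=O(\sigma^2)$. It equals $w_\tau(r(U))$ when both residuals have the sign of $r(U)$. Since $r(U)\ne0$ almost surely,
$$\bar H\to H=\lambda^{-1}\mathrm{diag}(0,I_p)+E\{w_\tau(r(U))\tilde X\tilde X^\top\}.$$
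The matrix $H$ is block diagonal with $W$-block $\kappa I_{p-1}$. Thus $d_\tau=(\tau-\frac12)\nu E\{Vg^2(V)\}/\kappa$, and $E\{Vg^2(V)\}>0$ by (C1). $\square$

**Proof of Proposition 2.** Differentiation gives $\Gamma'(v)=-f''(v)E(U-v)^2-A(v)<0$. Stein's identity gives $\Gamma(v)=Ef'(U)-f'(v)-vA(v)$. This is positive for large negative $v$ and negative for large positive $v$, so $v_*$ exists.

The Hessian of $G_{v_*,t}$ is a positive multiple of $E\{\xi_+^{1/2}(1,W^\top)^\top(1,W^\top)\}$, which is positive definite. By Jensen's inequality, $E\xi_+^{5/2}\ge E(h+m^\top W)_+^{5/2}$. This grows superlinearly along every ray from the origin except $\{h<0,m=0\}$, and along that ray $-tA(v_*)h\to\infty$. Hence a unique minimizer exists. Its $Z$-coordinates vanish by symmetry, and the other two coordinates solve
$$c(v_*)E\,\xi_+^{3/2}=tA(v_*),\qquad E(V\xi_+^{3/2})=0,\qquad \xi=h+\mu V-g(V)\varepsilon. \tag{5}$$

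For $y\in[g_0,g_1]$, the function $j(x,y)=\int_0^\infty u^{5/2}y^{-1}\varphi\{(u-x)/y\}\,du$ is entire in $x$, and
$$|j(x,y)|\le\exp\{(\mathrm{Im}\,x)^2/(2g_0^2)\}\,j(\mathrm{Re}\,x,y).$$
So $E\xi_+^{5/2}=E\,j(h+\mu V,g(V))$ extends holomorphically to $|\mathrm{Im}\,\mu|<g_0/2$. The analytic implicit function theorem shows that $\mu(t)$ is real analytic.

Suppose $\mu(t)$ is a constant $\mu$. The first equation in (5) forces $h\to\infty$ as $t\to\infty$. By Stein's identity, the second equation reads
$$E[\xi_+^{1/2}\{\mu-g'(V)\varepsilon\}]=0.$$
Dividing by $h^{1/2}$ and letting $t\to\infty$ gives $\mu=0$. But when $\mu=0$, $E(\xi_+^{3/2}|V)$ is a strictly increasing function of $g(V)$. Then $E(V\xi_+^{3/2})>0$ by (C1), contradicting (5). $\square$

## Appendix B

Write $E_n$ for the sample average.

**Proof of Theorem 1.** Fix one level, and let $\Psi_n$ be the sample version of $\Psi_\sigma$. Up to an $O_P(n^{-1})$ term from centering, $\Psi_n(\theta_\sigma)$ is an average of independent mean zero vectors. These converge in $L^2$ to their values at $\sigma=0$, because $\psi$ is Lipschitz.

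As in (4), $-\Psi_n(\theta_\sigma)=\bar H_n(\hat\theta-\theta_\sigma)$, where $\bar H_n\succeq\min(\tau,1-\tau)E_n\tilde X\tilde X^\top$. Thus $\hat\theta-\theta_\sigma=O_P(n^{-1/2})$. For each $\delta>0$, with probability tending to one, the weights in $\bar H_n$ equal $w_\tau(r(U_i))$ unless $|r(U_i)|\le\delta(|\varepsilon_i|+\|\tilde X_i\|)$. Letting $\delta\downarrow0$ shows that $\bar H_n\to H$ in probability.

Index the quantities of Proposition 1 by $k$. The $W$-part of the $k$th slope is then
$$\sigma^2\{d_k+o(1)\}(1,0,\ldots,0)^\top+E_n\{W I_k(U)\}+o_P(n^{-1/2}), \tag{6}$$
where $I_k(u)=\{\psi_k(r_k(u))-\lambda^{-1}b_ku\}/\kappa_k$.

We claim that $I_1/b_1\ne I_2/b_2$. Otherwise $c_1\psi_1(r_1)-c_2\psi_2(r_2)$ is linear for some $c_1,c_2>0$. Differentiating twice away from the zeros of $r_1r_2$ gives $c_1w_{\tau_1}(r_1)=c_2w_{\tau_2}(r_2)$. This step function is nonconstant, since one of the two levels differs from $1/2$. Its product with the affine function $r_1-r_2$ is linear, which forces $r_1=r_2$. The two intercept equations then give $(\tau_1-\tau_2)E|r_1(U)|=0$, a contradiction.

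Let $B=(\hat\beta_1,\ldots,\hat\beta_K)$, let $B_W$ denote its $W$-rows, and put $b=(b_k)$, $d=(d_k)$ and $\Pi=I_K-bb^\top/\|b\|^2$. We have $B\to\eta b^\top$ in probability, so its leading singular vectors converge, up to sign, to $\eta$ and $b/\|b\|$.

Let $B'$ be $B$ with its leading singular component removed. The second PALS direction is the leading left singular vector of $B'$. The $W$-rows of $B'$ are $B_W\Pi+o_P(\sigma^2+n^{-1/2})$. Its $U$-row is $o_P(\sigma^2+n^{-1/2})$, because its columns are orthogonal to the leading left singular vector of $B$.

(a) Pass to any subsequence along which $\sqrt n\sigma^2$ converges. By (6), $\sqrt nB'$ converges in law to a matrix with a zero $U$-row and independent normal $W$-rows. Each $W$-row has covariance $\Pi\,[E\{I_k(U)I_l(U)\}]_{k,l}\,\Pi$, which is nonzero by the claim.

With positive probability, the first $Z$-row of the limit therefore has norm more than twice the Frobenius norm of the remaining rows. This condition defines an open set of matrices. On that set, every leading left singular vector has first $Z$-coordinate at least $1/2$ in absolute value, which gives $\Delta\ge1/2$. The portmanteau theorem proves the assertion.

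For finitely many estimators, the limiting first $Z$-rows are jointly normal, almost surely nonzero, and independent of all other rows. They can be simultaneously arbitrarily large. So the same event occurs for all the estimators at once with positive probability.

(b) Now $\sigma^{-2}B'\to\gamma d^\top\Pi$ in probability. The limit is nonzero, because $d$ has entries of both signs while $b$ has positive entries. Thus the second singular value of $B$ is of exact order $\sigma^2$. The $Z$-rows of $B$ are $O_P(n^{-1/2})$ by (6). Hence the $Z$-coordinates of its two leading left singular vectors are $O_P(n^{-1/2}\sigma^{-2})$. $\square$

**Proof of Theorem 2.** Put $a_n=\{\log n/(n\sqrt\sigma)\}^{1/2}$, and consider one level with $\tau/\sigma^{3/2}\to t$. We look for a fit of the form
$$\theta^\top\tilde X=f(v)+f'(v)(U-v)+\sigma(h+m^\top W).$$
Its residual is $R=D(U,v)-\sigma\xi$, and
$$\psi(R)=\tau R-(1-2\tau)\,\sigma\{\xi-D(U,v)/\sigma\}_+.$$
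Let $\zeta=(U-v,1,W^\top)^\top$. The first order conditions are equivalent to the vanishing of
$$F_n(v,h,m)=\sigma^{-3/2}\big[E_n\{\psi(R)\zeta\}-\lambda^{-1}\widehat{\mathrm{Cov}}(\zeta,\beta^\top X)\big].$$
Let $\bar F_n$ be the same expression with population moments. All uniform statements below refer to a fixed compact set of $(v,h,m)$.

*Step 1: $F_n-\bar F_n=O_P(a_n)$ uniformly.* The term containing $\tau R$ and the covariance term involve finitely many sample moments with bounded coefficients. They contribute $O_P(n^{-1/2})$.

Let $S$ be a coordinate of $\{\xi-D(U,v)/\sigma\}_+\zeta$. Then $|S|\le|\xi|\,\|\zeta\|\,\mathbb I\{D(U,v)\le\sigma|\xi|\}$. The pair $(\xi,W)$ is uniformly sub-Gaussian and independent of $U$, and $|U-v|^j\le C^jj^{j/2}\exp(U^2/4)$. Conditioning on $(\xi,W)$ and applying Lemma 1 gives
$$E|S|^j\le C^j\,j!\,\sqrt\sigma,\qquad j\ge2.$$
By Bernstein's inequality and a union bound, $\sigma^{-1/2}|E_nS-ES|=O_P(a_n)$ uniformly on a grid of mesh $n^{-4}$.

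Eventually $\sigma\ge n^{-2}$. The Lipschitz constant of $\sigma^{-1/2}S$ in $(v,h,m)$ is then at most $n^3$ times a variable with bounded mean. This extends the bound from the grid to the compact set.

*Step 2: the limit of $\bar F_n$.* For fixed $y$, the substitution $u=v+\sqrt\sigma x$ gives
$$\sigma^{-1/2}E\{y-D(U,v)/\sigma\}_+\to\varphi(v)\int\{y-f''(v)x^2/2\}_+\,dx=c(v)y_+^{3/2}.$$
With an extra factor $U-v$ inside the expectation, the limit is zero. Both limits are locally uniform in $(y,v)$, since convexity confines $x$ to a bounded interval. Both expressions are bounded by $C|y|^{3/2}$, by Lemma 1. Dominated convergence and $\lambda\sigma^{3/2}\to\infty$ now give, uniformly,
$$\bar F_n\to F=\big(t\Gamma(v),\,-\nabla G_{v,t}(h,m)\big).$$

*Step 3: locating the fit.* Take a small closed ball around the minimizer of $G_{v_*,t}$, and then a sufficiently small closed interval around $v_*$. Let $\mathcal K$ be their product. By Proposition 2 and continuity, $F$ points strictly inward on each face of $\mathcal K$. By Steps 1 and 2, so does $F_n$ with probability tending to one.

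By Brouwer's theorem, the map sending $x$ to the projection of $x+F_n(x)$ onto $\mathcal K$ has a fixed point. This point cannot be on the boundary, so it is a zero of $F_n$. The sample criterion is almost surely strictly convex, so this zero is the PALS fit. Since $\mathcal K$ is arbitrarily small, $\hat v\to v_*$ and $\hat m\to(\mu(t),0,\ldots,0)^\top$ in probability.

*Step 4: the rate.* By Stein's identity, the $Z$-block of $\bar F_n$ is exactly
$$-\sigma^{-1/2}\{\tau+(1-2\tau)P(R<0)+\lambda^{-1}\}\,m_Z.$$
Moreover $P(R<0)\ge P(\xi>1)P\{D(U,v)<\sigma\}\ge\sqrt\sigma/C$ uniformly. Step 1 therefore gives $\hat m_Z=O_P(a_n)$.

Apply this at both levels, and put $\hat b_k=f'(\hat v_k)$. The PALS plane is spanned by
$$\hat\beta_1/\hat b_1\qquad\text{and}\qquad\sigma^{-1}(\hat\beta_1/\hat b_1-\hat\beta_2/\hat b_2).$$
These converge in probability to $\eta$ and to $\{\mu(t_1)-\mu(t_2)\}\gamma/f'(v_*)\ne0$. Their $Z$-coordinates are $O_P(a_n)$, so $\Delta=O_P(a_n)$. $\square$

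## Appendix C

This appendix proves Theorem 3. Put $\ell=K\log n$ and $z=C_0\sigma\sqrt\ell$, where $C_0$ is a large constant depending only on $p,g_0,g_1$. Let $e$ be the vector with entries $e_i=Y_i-f(U_i)$, and let $\mathcal B=[-z,z]^n$. For fixed predictors, we regard $T$ as a function of $e$.

To any $(\theta_1,\ldots,\theta_K)$ we attach a *pattern* $\omega\in\{-1,0,1\}^{n\times K}$. Set $\omega_{ik}=0$ if $|f(U_i)-\theta_k^\top\tilde X_i|\le z$. Otherwise let $\omega_{ik}$ be the sign of $f(U_i)-\theta_k^\top\tilde X_i$. In the flat case, only flat $\theta_k$ are considered. An arrangement of $2n$ hyperplanes in $\mathbb R^{p+1}$ has at most $(4n+1)^{p+1}$ faces, so there are at most $\exp(C\ell)$ patterns, with $C$ depending only on $p$.

Let $c_k(\pm1)$ be the coefficients of $x^2$ in the $k$th loss on the two half-lines, and put $c_k(0)=0$. Let $L_\omega\subseteq\mathbb R^n$ be spanned by the following vectors:

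- the $i$th coordinate vector, for each $i$ such that $\omega_{ik}=0$ for some $k$;
- the $K(p+1)$ vectors $\{c_k(\omega_{ik})\tilde X_{ij}\}_{i\le n}$.

The first lemma shows that $T$ sees the errors only through one such subspace.

**Lemma 2.** *Let $e,e'\in\mathcal B$, and let $\omega$ be the pattern of the fits computed from $e$. If $e-e'\perp L_\omega$, then $T(e')=T(e)$.*

**Proof.** Fix $k$. If $\omega_{ik}=0$, then $e_i=e'_i$. If $\omega_{ik}\ne0$, then for $\theta$ near $\hat\theta_k$ the $i$th residual has sign $\omega_{ik}$ under both error vectors. Near $\hat\theta_k$, the two criteria (3) therefore differ by a constant plus
$$-2\theta^\top\sum_ic_k(\omega_{ik})(e_i-e_i')\tilde X_i=0.$$
By convexity, $\hat\theta_k$ minimizes both criteria, and the two sets of minimizers agree near it. A point of locally least norm in a convex set has globally least norm. So the fits agree, and so do the residual signs. $\square$

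The second lemma shows that all these subspaces are small.

**Lemma 3.** *For each integer $N\ge1$, with probability at least $1-(2n)^{p+1}\{3nQ(z)/N\}^N$, every pattern satisfies*
$$\dim L_\omega\le K(2p+2+N).$$
*In the flat case, $Q$ may be replaced by $Q_0$.*

**Proof.** Call $\{x:|f(\eta^\top x)-\theta^\top\tilde x|\le z\}$ the slab of $\theta$. Conditioning on $W$ shows that each fixed slab has probability at most $Q(z)$.

Suppose some slab contains $p+1+N$ observations. The parameters whose slabs contain these observations form a nonempty polyhedron. It is bounded, since any $p+1$ of the $\tilde X_i$ are almost surely linearly independent. A vertex of it is determined by $p+1$ observations and $p+1$ signs, and the slab of that vertex contains $N$ further observations.

There are at most $(2n)^{p+1}$ choices of indices and signs. For each choice, conditionally on the chosen observations, the last event has probability at most $\binom nNQ(z)^N\le\{3nQ(z)/N\}^N$. Outside the union of these events, $L_\omega$ has at most $K(p+1+N)+K(p+1)$ generators. For flat fits, repeat the count with $\tilde X_i$ replaced by $1$. $\square$

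The third lemma compares two laws of $T$, although the relevant subspace depends on the data.

**Lemma 4.** *Fix the predictors. Under each of $P$ and $P'$, let the $e_i$ be independent centered normal variables with standard deviations in $[\sigma g_0,\sigma g_1]$. Let $\pi_\omega$ be the orthogonal projection onto $L_\omega$, and let $\Lambda_\omega$ be the likelihood ratio of $\pi_\omega e$ under $P'$ relative to $P$. Then for $n\ge3$, every measurable set $\mathcal E$ and every $y>0$,*
$$P'(T\in\mathcal E)\ge(1-n^{-1})\,y\,\big\{P(T\in\mathcal E)-n^{-1}-P(\min_\omega\Lambda_\omega<y)\big\}.$$

**Proof.** Let $S$ be the covariance matrix of $e$ under $P'$. Under $P'$, the conditional law of $e$ given $\pi_\omega e$ is normal, with covariance at most $S$ and mean
$$H_\omega e=S^{1/2}P_{S^{1/2}L_\omega}S^{-1/2}e.$$
The operator norm of $H_\omega$ is at most $g_1/g_0$. Under $P$, each coordinate of $H_\omega e$ is therefore centered normal with standard deviation at most $\sigma g_1^2/g_0$. Define
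$$\mathcal G=\{e\in\mathcal B:\|H_\omega e\|_\infty\le z/2\text{ for every pattern }\omega\}.$$
For $C_0$ large, normal tail bounds and a union bound give $P(\mathcal G)\ge1-n^{-1}$. They also give $P'(\mathcal B\mid\pi_\omega e)\ge1-n^{-1}$ for every $e\in\mathcal G$ and every $\omega$.

Let $\mathcal A_\omega$ be the set of $e\in\mathcal B$ whose fits have pattern $\omega$ and for which $T(e)\in\mathcal E$. These sets are disjoint. By Lemma 2, if $e\in\mathcal A_\omega$, then so is every $e'\in\mathcal B$ with $\pi_\omega e'=\pi_\omega e$. Hence
$$P'(\mathcal A_\omega\mid\pi_\omega e)\ge(1-n^{-1})\,\mathbb I(e\in\mathcal A_\omega\cap\mathcal G).$$
Changing measure on $\pi_\omega e$, separately for each $\omega$, we get
$$P'(T\in\mathcal E)\ge\sum_\omega E_P\{\Lambda_\omega P'(\mathcal A_\omega\mid\pi_\omega e)\}\ge(1-n^{-1})\sum_\omega E_P\{\Lambda_\omega\,\mathbb I(e\in\mathcal A_\omega\cap\mathcal G)\}.$$
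The sets $\mathcal A_\omega\cap\mathcal G$ partition $\{T\in\mathcal E\}\cap\mathcal G$, and the result follows. $\square$

**Proof of Theorem 3.** In the flat case, read $Q_0$ for $Q$ throughout. Covering $[-z,z]$ by intervals of length $2\sigma$ gives $Q(z)\le C\sqrt\ell\,Q(\sigma)$.

Simultaneous diagonalization of the two covariance matrices of $\pi_\omega e$ gives
$$\log\Lambda_\omega=\frac12\sum_{i\le\dim L_\omega}\{(1-s_i^{-1})\chi_i^2-\log s_i\}. \tag{7}$$
Under $P$, the $\chi_i^2$ are independent chi-squared variables with one degree of freedom. Each $s_i$ lies between the smallest and the largest ratio of an error variance under $P'$ to the same variance under $P$.

Take orthonormal $\gamma_0,\gamma_\perp$ orthogonal to $\eta$, and let $0<\vartheta\le1$. Put
$$\gamma_j=\cos\{j\vartheta/(2M)\}\,\gamma_0+\sin\{j\vartheta/(2M)\}\,\gamma_\perp,\qquad j=1,\ldots,2M.$$
The planes $\mathrm{span}(\eta,\gamma_j)$ are at mutual distance at least $\vartheta/(2M)$. Let $\mathcal E_j$ be the set of values of $T$ for which all $M$ candidates are at distance at least $\vartheta/(4M)$ from the $j$th plane.

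Each candidate is closer than this to at most one of the planes, so $T$ always belongs to at least $M$ of the $2M$ sets. Under any reference law, there is thus an index $j$ with $P(T\in\mathcal E_j)\ge1/2$. If $\gamma=\gamma_j$ and $T\in\mathcal E_j$, then $\Delta\ge\vartheta/(4M)$ whichever candidate is selected. In both parts we take $P'=P_{\gamma_j}$.

(a) Take $\vartheta=\ell^{-2}\{1+nQ(\sigma)\}^{-1/2}$ and the reference law $P=P_{\gamma_0}$. Apply Lemma 3 with $N=\lceil9nQ(z)+(p+2)\log(2n)\rceil$. With probability tending to one,
$$\max_\omega\dim L_\omega\le q:=C\ell^{3/2}\{1+nQ(\sigma)\}\qquad\text{and}\qquad\max_i\|X_i\|\le C\sqrt\ell.$$
Condition on such predictors. Since $\log g$ is Lipschitz, $|s_i-1|\le\delta:=C\vartheta\sqrt\ell$, and $\delta\to0$. The mean of (7) is $O(q\delta^2)$. Bernstein's inequality for weighted chi-squared sums, with a union bound over $\exp(C\ell)$ patterns, gives
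$$\max_\omega|\log\Lambda_\omega|\le C(q\delta^2+\delta\sqrt{q\ell}+\delta\ell)\le C\ell^{-1/4}$$
with conditional probability at least $1-n^{-1}$.

Apply Lemma 4 with $y=\exp(-C\ell^{-1/4})\to1$. The predictors have the same law under $P$ and $P'$, so averaging over them yields $P_{\gamma_j}(T\in\mathcal E_j)\ge1/2-o(1)$.

(b) Take $\vartheta=1$. Let $P$ be the homoscedastic law with $e_i=\sigma g_0\varepsilon_i$, keeping the same map from the data to $T$. Apply Lemma 3 with a fixed $N>(p+1)/a$. With probability tending to one, every $L_\omega$ has dimension at most the constant $q=K(2p+2+N)$.

In (7) we now have $1\le s_i\le g_1^2/g_0^2$, so $\Lambda_\omega\ge(g_0/g_1)^q$ for every $\omega$ and every $e$. Lemma 4, averaged over the predictors, gives
$$P_{\gamma_j}(T\in\mathcal E_j)\ge\tfrac12(g_0/g_1)^q-o(1).\qquad\square$$
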